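\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Per-Packet Real-Time Scheduling for URLLC: Counterexamples to the Feasible-Set Test and Short Proofs of Weaker Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultra-reliable, low-latency communications (URLLC) need admission tests that accept traffic only when its deadlines can be met. The main theorem of Meng, Zhang, and Gross (arXiv:2101.01768) asserts that their feasible-set test has this property under local-deadline-partition (LDP) scheduling. We show that the theorem is false as stated. For every number $N$ of channels, there is a network of $15N+5$ links in which every link passes the test and no schedule meets all the deadlines. Separately, LDP can miss a deadline in a single-cell, single-channel network at arbitrarily small load. We then prove two weaker guarantees by short counting arguments. Call the total work density of a link and its interfering links the neighborhood load of the link. LDP meets all deadlines if every neighborhood load is at most $N$, all links have the same deadline partitions, and the proportional workloads in these partitions are integers. For arbitrary periods and constrained deadlines, a different distributed scheduler, built from standard periodic reservations, serves each link whose neighborhood load is at most $N/2$. This threshold rises to $N$ when the deadlines are harmonic.
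\end{abstract}

\begin{IEEEkeywords}
URLLC, per-packet real-time guarantee, schedulability test, conflict graph, counterexample.
\end{IEEEkeywords}

\section{Introduction}

In wireless control and extended reality, a late packet is often as useless as a lost one. Such applications ask that each packet arrive by its deadline with a prescribed probability, a requirement known as Probabilistic Per-packet Real-time Communications (PPRC)~\cite{chen}. A network can meet it by reserving enough transmission attempts before each deadline. When the network has many cells, both the reservations and the decision to admit traffic should rely on local information.

Meng, Zhang, and Gross~\cite{mzg} proposed the local-deadline-partition (LDP) algorithm for this setting. Their main result, the Schedulability Condition \cite[Theorem~3]{mzg}, concerns certain unions of cliques in the conflict graph, called feasible sets. It declares a link schedulable if each maximal clique containing the link lies in a feasible set whose work density is at most the number $N$ of channels.

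Our aim was a simpler proof of this theorem at full strength. \emph{No such proof exists, because the theorem is false.} To see this, take one channel and arrange five groups of three links in a ring. Two links conflict if they belong to the same group or to consecutive groups. For each pair of consecutive groups, add one link that conflicts with exactly those six links. Every link needs one transmission in the same seven slots. Each maximal clique has seven links and is itself a feasible set, so every link passes the test. However, at most two of the fifteen ring links can transmit in a slot, and $2\cdot 7<15$.

\paragraph{Contributions}
We locate the error and prove replacements under stronger hypotheses. The \emph{neighborhood load} of a link is the total work density of the link and all links that conflict with it.
\begin{itemize}
\item For every $N$, the feasible-set test accepts traffic that no schedule can serve. On general conflict graphs, this remains so when its threshold is lowered to any positive constant (Theorem~\ref{thm:false}).
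\item LDP can miss a deadline at arbitrarily small total load, even with one channel and a complete conflict graph (Theorem~\ref{thm:ldpfails}).
\item LDP serves all links if every neighborhood load is at most $N$, the deadline partitions are common to all links, and the proportional workloads are integers (Theorem~\ref{thm:ldp}). None of these hypotheses can be dropped (Proposition~\ref{prop:needed}).
\item With no assumption on partitions or integrality, a distributed reservation algorithm serves each link whose neighborhood load is at most $N/2$, or at most $N$ if deadlines are harmonic (Theorem~\ref{thm:main}). This holds for the individual link even when other links are overloaded.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs, which use no result of~\cite{mzg} or of any other paper.

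\section{Related Work}\label{sec:related}

\subsection{Real-time computing scheduling}

Deadline partitioning cuts time at job deadlines and gives each job a proportional share of every slice~\cite{dpfair}. These shares may be fractional, and rounding them to whole slots takes care, as in proportionate-fair scheduling~\cite{pfair}. Theorem~\ref{thm:ldp} is the usual slice-by-slice induction, carried out on a conflict graph in a case that needs no rounding.

Holte et al.~\cite{pinwheel} scheduled pinwheel instances of density at most $1/2$ by rounding periods down to powers of two. Amir et al.~\cite[Section~5]{holiday} assigned residues modulo powers of two greedily on a conflict graph, with periods determined by degrees. Biktairov et al.~\cite{poly} combined rounding and greedy assignment for matchings with prescribed frequencies. Algorithm~\ref{alg:frames} adapts this technique to PPRC traffic on several channels. The technique itself is not new.

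\subsection{Real-time communications in wireless networks}

The PPRC requirement and its reduction to a number of reserved attempts are due to Chen et al.~\cite{chen}. For time that can be divided arbitrarily, bounds on neighborhood loads are the \emph{row constraints} of Gupta et al.~\cite{gupta} and of Hamdaoui and Ramanathan~\cite{hamdaoui}. Ganesan~\cite{ganesan} determined how conservative these constraints can be. Theorem~\ref{thm:main} is a slotted counterpart with per-packet deadlines, and Theorem~\ref{thm:ratio} follows this line of analysis.

It is well known that bounds on clique loads do not suffice for schedulability~\cite{gupta,gerke}, and our ring of cliques is Catlin's graph~\cite{catlin}. Attaching a new vertex to a clique is a known way to make it meet every maximal independent set~\cite{abg}; see also \cite[proof of Theorem~5.1]{agm}. Our observation is that this operation turns the feasible-set test into a clique test. We know of no earlier refutation of \cite[Theorem~3]{mzg}.

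\section{System Model and Problem Definition}\label{sec:model}

We use the model of~\cite{mzg}.

\subsection{Network model}

There are finitely many links, with distinct IDs, and $N$ channels numbered $0,\dots,N-1$. Slot $t$ is the interval $[t,t+1)$, for $t=0,1,\dots$. A \emph{block} is one channel in one slot, and it carries one transmission attempt. We give channel $h$ of slot $t$ the number $Nt+h$. As in~\cite{mzg}, a link may use several channels in one slot.

\subsection{Interference model}

The links are the vertices of a conflict graph $G_c$. We write $M_i$ for the set of neighbors of link $i$, and $\bar M_i=M_i\cup\{i\}$. A \emph{schedule} gives each link a set of blocks so that conflicting links receive disjoint sets. A single cell corresponds to a complete conflict graph.

\subsection{PPRC traffic model}

Link $i$ has a first arrival time $A_i\ge 0$, a period $T_i$, and a relative deadline $D_i$ with $1\le D_i\le T_i$, all integers. Its packets must be sent within the \emph{windows}
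\[
[A_i+kT_i,\;A_i+kT_i+D_i),\qquad k=0,1,\dots.
\]
Attempts succeed independently with probability $p_i$. To achieve delivery probability $S_i$, a packet therefore needs $X_i=\lceil\log_{1-p_i}(1-S_i)\rceil$ reserved attempts. The \emph{work density} of link $i$ is $\rho_i=X_i/D_i$. For a set $F$ of links we put $\rho(F)=\sum_{l\in F}\rho_l$, so the neighborhood load of $i$ is $\rho(\bar M_i)$.

The deadlines are \emph{harmonic} if, for any two conflicting links, one relative deadline divides the other. Equal deadlines are a special case.

\subsection{PPRC scheduling problem}

A schedule \emph{serves} link $i$ if it gives $i$ at least $X_i$ blocks in each of its windows. We seek a distributed algorithm and a local condition under which the algorithm serves a given link.

\section{URLLC Scheduling with Per-Packet Guarantees}\label{sec:results}

\subsection{Overview}

A natural proof of schedulability has two steps. First, every block denied to link $i$ is used by one of a specified set of competitors. Second, these competitors use no more than their proportional shares. The first step fails for feasible sets, and the second can fail under LDP. After showing this, we secure the first step by counting all of $\bar M_i$. We secure the second either by restricting the traffic or by fixing the shares in advance.

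\subsection{Local-deadline-partition (LDP) scheduling}

We recall the rule from \cite[Section~IV-B]{mzg}. Link $i$ cuts time at the endpoints of the windows of all links in $\bar M_i$. The intervals between consecutive cuts are its \emph{partitions}.

Suppose that a partition $[s,e)$ lies in a window $[a,d)$ of $i$, and that $r$ attempts are outstanding at time $s$. The \emph{local demand} of $i$ is then set to
\[
r\,\frac{e-s}{d-s},
\]
and it decreases by one with each block received. Outside its windows, a link has local demand zero. The \emph{priority} of $i$ in slot $t\in[s,e)$ is its local demand at time $t$ divided by $e-t$. Ties favor the larger ID.

The channels of a slot are allocated one after another. For each channel, the links are considered in decreasing priority. A link receives the block if its local demand is positive and no neighbor has received that block.\footnote{The pseudocode in~\cite{mzg} tests for nonzero rather than positive demand. This makes no difference here, since each partition that we analyze either has integer demands or consists of one block.}

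\subsection{The feasible-set schedulability test}

The following restates \cite[Definitions~5 and~6]{mzg} and the associated test.

\begin{definition}[Feasible Set]
Let $K$ be a maximal clique of $G_c$ containing link $i$. A \emph{feasible set} for $(i,K)$ is a union $F$ of maximal cliques containing $i$, one of which is $K$, such that $\min_I|I\cap F|=1$. Here $I$ ranges over the maximal independent sets of $G_c$. Link $i$ \emph{passes the test with threshold $\tau$} if, for every such $K$, some feasible set $F$ for $(i,K)$ has $\rho(F)\le\tau$.
\end{definition}

Theorem~3 of~\cite{mzg} asserts that a link passing with threshold $N$ is schedulable. Its proof, through Lemma~3 of that paper, claims that LDP serves the link. In particular, if all links pass, some schedule should serve them all. We refute even this consequence.

Given a graph $H$, form $H^+$ by adding, for each maximal clique $Q$ of $H$, a new vertex $u_Q$ whose neighbors are exactly the vertices of $Q$.

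\begin{lemma}\label{lem:plus}
Suppose that the cliques of $H$ have at most $\omega$ vertices and its independent sets have at most $\alpha$ vertices. Let $G_c=H^+$, with $A_l=0$, $T_l=D_l=D$, and $X_l=1$ for all links $l$. Then every link passes the test with threshold $(\omega+1)/D$. If $H$ has more than $\alpha ND$ vertices, every schedule leaves some link of $H$ without a block in its first window.
\end{lemma}
\begin{proof}See Appendix~\ref{app:plus}.\end{proof}

\begin{theorem}[Failure of the Feasible-Set Test]\label{thm:false}
Fix $N\ge1$.
\begin{enumerate}
\item[(a)] There is a network of $15N+5$ links, each with $T_l=D_l=7$ and $X_l=1$, in which every link passes the test with threshold $N$ and no schedule serves all links.
\item[(b)] For every $\varepsilon>0$, there is a network in which every link passes the test with threshold $\varepsilon$ and no schedule serves all links.
\end{enumerate}
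\end{theorem}
\begin{proof}See Appendix~\ref{app:false}.\end{proof}

Randomization and feedback do not help. In (a), take $p_l=S_l=0.99$, so that $X_l=1$. The proof exhibits $15N$ packets of which at most $14N$ can be attempted in time. Under any policy that respects the conflict graph, one of these packets is therefore delivered with probability at most $14/15<0.99$.

The error in~\cite{mzg} is the assumption, in the proof of its Lemma~3, that a feasible set receives at least $N$ transmissions per slot. A feasible set meets every maximal independent set of the \emph{whole} graph. The transmitting links, however, form a maximal independent set only among the links that \emph{still have demand}. Once links may fall idle, only one set has the required property.

\begin{lemma}\label{lem:hereditary}
Let $i\in F\subseteq\bar M_i$. Then $F=\bar M_i$ if and only if, for every set $U$ of links with $i\in U$, every maximal independent set of the induced subgraph $G_c[U]$ meets $F$.
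\end{lemma}
\begin{proof}See Appendix~\ref{app:hereditary}.\end{proof}

This suggests testing the neighborhood load instead. For LDP, that change is not enough.

\begin{theorem}[Failure of LDP at Small Load]\label{thm:ldpfails}
For every integer $n\ge2$, there is a network with one channel, a complete conflict graph, $T_l=D_l$ for all $l$, and total work density less than $4/n$, in which LDP gives some packet no block before its deadline.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ldpfails}.\end{proof}

For $n\ge4$, every link of this network passes the test with threshold $N=1$, so it is a second counterexample to the guarantee claimed for LDP. Its local demands are fractions, whereas the proof of \cite[Lemma~2]{mzg} treats them as integers.

\subsection{Corrected schedulability conditions}

We first keep LDP and strengthen the hypotheses.

\begin{theorem}[Schedulability under LDP]\label{thm:ldp}
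LDP serves every link if the following three conditions hold:
\begin{enumerate}
\item[(i)] $\rho(\bar M_i)\le N$ for every link $i$;
\item[(ii)] all links have the same partitions;
\item[(iii)] $\rho_lL$ is an integer whenever $L$ is the length of a partition of a link $l$ that lies in a window of $l$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ldp}.\end{proof}

In a single cell, (i) is exactly the feasible-set test and (ii) is automatic. Thus the theorem of~\cite{mzg} does hold for a single cell under the integrality condition (iii).

\begin{proposition}\label{prop:needed}
Theorem~\ref{thm:ldp} becomes false if (i) is replaced by the feasible-set test with threshold $N$, if (ii) is omitted, or if (iii) is omitted. Moreover, (ii), (iii), and $\rho(\bar M_i)\le N$ at a single link $i$ do not ensure that LDP serves $i$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:needed}.\end{proof}

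To obtain a guarantee for individual links and arbitrary traffic, we change the scheduler. Links with $\rho_l>N$ cannot be served by any schedule, so we give them no blocks and remove them. Each remaining link $l$ is given a \emph{frame length} $P_l$, measured in blocks, and a \emph{quota} $q_l$:
\begin{equation}\label{eq:frames}
(P_l,q_l)=
\begin{cases}
(ND_l,\;X_l) & \text{if the deadlines are harmonic},\\[2pt]
\bigl(2^{\lfloor\log_2(N/\rho_l)\rfloor},\;1\bigr) & \text{otherwise}.
\end{cases}
\end{equation}
All links use the same line of~\eqref{eq:frames}. Order the links by increasing frame length, breaking ties by ID. Each link then runs Algorithm~\ref{alg:frames} once.

\begin{algorithm}
\caption{Frame Reservation at Link $i$}\label{alg:frames}
\begin{algorithmic}[1]
\STATE Wait for the reservations of all earlier links in $M_i$.
\STATE Call a residue class of block numbers modulo $P_i$ \emph{free} if it contains no block reserved by those links.
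\STATE If at least $q_i$ classes are free, reserve the first $q_i$ of them. Otherwise reserve nothing.
\STATE Announce the outcome to the links in $M_i$.
\end{algorithmic}
\end{algorithm}

The algorithm terminates because links wait only for earlier links. Its output is a schedule because the later of two conflicting links avoids the blocks of the earlier one.

\begin{theorem}[Schedulability Condition]\label{thm:main}
Let $\kappa=1$ if the deadlines are harmonic, and $\kappa=2$ otherwise. If link $i$ satisfies
\begin{equation}\label{eq:test}
\sum_{l\in M_i\cup\{i\}}\frac{X_l}{D_l}\le\frac{N}{\kappa},
\end{equation}
then Algorithm~\ref{alg:frames} gives $i$ at least $X_i$ blocks in any $D_i$ consecutive slots. In particular, it serves $i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Optimality analysis}

For harmonic deadlines, the threshold $N$ cannot be raised in general. Indeed, in a single cell with $T_l=D_l$ for all $l$, a larger load exceeds the supply of blocks. When a neighborhood is covered by few cliques, we can bound the loss in~\eqref{eq:test} and recover a scaled form of the feasible-set test.

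\begin{theorem}[Neighborhoods Covered by Few Cliques]\label{thm:ratio}
Let $\kappa$ be as in Theorem~\ref{thm:main}, and suppose that $\bar M_i$ is a union of at most $c$ cliques. Algorithm~\ref{alg:frames} with $N$ channels serves link $i$ in each of the following cases:
\begin{enumerate}
\item[(a)] link $i$ passes the feasible-set test with threshold $N/(\kappa c)$;
\item[(b)] some schedule with $N_0$ channels serves all links, $T_l\le\theta D_l$ for all $l$, and $N\ge\kappa c\theta N_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

For a unit-disk conflict graph one may take $c=6$, since a disk of radius one splits into six sectors of diameter one. By Theorem~\ref{thm:false}(b), the factor $c$ in (a) cannot be replaced by a constant valid for all graphs.

\subsection{Remarks: implementation}

Condition~\eqref{eq:test} is one sum over the one-hop neighborhood and requires no enumeration of cliques or independent sets. The reservations do not depend on arrival times, so links need not coordinate in each slot. The second line of~\eqref{eq:frames} can be used for any deadlines, with $\kappa=2$, so the links need not find out whether the deadlines are harmonic. On the other hand, the setup may take as many rounds as there are links, and a change in traffic may require it to be repeated.

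\section{Numerical Example}\label{sec:example}

Table~\ref{tab:example} lists the single-cell network of Theorem~\ref{thm:ldpfails} for $n=8$. Its total work density is $255/512<1/2$.

\begin{table}[h]
\centering
\caption{A one-channel network that Algorithm~\ref{alg:frames} serves and LDP does not}\label{tab:example}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Type & Number of links & $A_l$ & $T_l=D_l$ & $X_l$ & $P_l$\\ \hline
Bulk & 1 & 0 & 512 & 128 & 4\\ \hline
Urgent & 8 & 0 & 64 & 1 & 64\\ \hline
Marker & 63 & $1,\dots,63$ & 512 & 1 & 512\\ \hline
\end{tabular}
\end{table}

Under LDP, the bulk link outranks the urgent links in slots $0,\dots,56$. This leaves seven slots for eight urgent packets. Under Algorithm~\ref{alg:frames}, the bulk link reserves the class $0$ modulo $4$, and the urgent links reserve the classes $1,2,3,5,6,7,9,10$ modulo $64$. Then $320$ classes modulo $512$ remain for the $63$ markers, so every link is served.

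\section{Concluding Remarks}\label{sec:conclusion}

The Schedulability Condition of~\cite{mzg} is false, and no change of scheduler can make it true. Our replacements are weaker than that claim. They count the whole neighborhood of a link, and they either restrict the traffic or halve the threshold and change the scheduler. We have not determined whether $\rho(\bar M_i)\le N$ at every link guarantees that some schedule serves all links for arbitrary periods and deadlines. By Theorem~\ref{thm:ldpfails}, a positive answer would need a scheduler other than LDP.

\appendices

\section{Proof of Lemma~\ref{lem:plus}}\label{app:plus}

A clique of $H^+$ that contains $u_Q$ lies in $Q\cup\{u_Q\}$. A clique with no new vertex lies in some maximal clique $Q$ of $H$. Hence the maximal cliques of $H^+$ are exactly the sets $K=Q\cup\{u_Q\}$.

Every maximal independent set meets $K$, since otherwise $u_Q$ could be added to it. It meets $K$ only once, since $K$ is a clique. Thus $K$ is a feasible set for $(i,K)$ for each $i\in K$, and $\rho(K)\le(\omega+1)/D$.

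The first window contains $ND$ blocks, and each block is given to at most $\alpha$ links of $H$. So at most $\alpha ND$ links of $H$ receive a block in that window. \qed

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

For a graph $J$, let $C_5[J]$ consist of five copies of $J$ in a ring, with all edges between consecutive copies and none between other copies. Among any three copies, some two are consecutive and some two are not. Hence every clique and every independent set of $C_5[J]$ meets at most two copies.

(a) Let $J$ be a clique on $3N$ vertices, and take $H=C_5[J]$ and $D=7$. The maximal cliques of $H$ are the five unions of two consecutive copies, so $H^+$ has $15N+5$ vertices. Lemma~\ref{lem:plus} applies with $\omega=6N$ and $\alpha=2$, and
\[
\frac{\omega+1}{D}=\frac{6N+1}{7}\le N,\qquad \alpha ND=14N<15N.
\]

(b) Let $H_0$ be a single vertex and $H_k=C_5[H_{k-1}]$. By induction, $H_k$ has $5^k$ vertices, and its cliques and independent sets have at most $2^k$ vertices. Choose an integer $m\ge1/\varepsilon$ and put $D=2^{k+1}m$. With $\omega=\alpha=2^k$, we have $(\omega+1)/D\le\varepsilon$. Also $\alpha ND=2mN\cdot4^k<5^k$ for large $k$. Apply Lemma~\ref{lem:plus} to such an $H_k$. \qed

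\section{Proof of Lemma~\ref{lem:hereditary}}\label{app:hereditary}

If $i\in U$, an independent subset of $U$ that misses $\bar M_i$ can be extended by $i$, so it is not maximal. Conversely, if some $l\in M_i$ lies outside $F$, take $U=\{i,l\}$. Then $\{l\}$ is a maximal independent set of $G_c[U]$ that misses $F$. \qed

\section{Proof of Theorem~\ref{thm:ldpfails}}\label{app:ldpfails}

Take the following mutually conflicting links, each with $T=D$:
\begin{itemize}
\item one \emph{bulk} link with $A=0$, $D=n^3$, and $X=2n^2$;
\item $n$ \emph{urgent} links with $A=0$, $D=n^2$, and $X=1$;
\item for each $a=1,\dots,n^2-1$, a \emph{marker} link with $A=a$, $D=n^3$, and $X=1$.
\end{itemize}
Their total work density is $2/n+1/n+(n^2-1)/n^3<4/n$.

Every integer in $[0,n^2]$ is an endpoint of a window, so each slot $t<n^2$ is a partition by itself. In such a slot, the priority of a link is its number of outstanding attempts divided by the time to its deadline. The bulk link has at least $2n^2-t>n^2$ attempts outstanding, so its priority exceeds $n^2/n^3=1/n$. For $t\le n^2-n$, an urgent link has priority at most $1/(n^2-t)\le1/n$.

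Hence no urgent link transmits in slots $0,\dots,n^2-n$. Only $n-1$ slots remain before the common deadline of the $n$ urgent packets, so one of them receives no block. \qed

\section{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}

We show that each link $l$ receives exactly $\rho_lL$ blocks in each partition of length $L$ inside one of its windows. Summing over the partitions of a window then gives $\rho_lD_l=X_l$ blocks.

By (ii), we can use induction over the common partitions in time order. Consider the partition $[s,s+L)$. If it lies in a window $[a,d)$ of link $l$, the induction hypothesis shows that $l$ has $X_l-\rho_l(s-a)=\rho_l(d-s)$ attempts outstanding. Its local demand is therefore $\rho_lL$, which is an integer by (iii). All other links have local demand zero. Thus no link $l$ receives more than $\rho_lL$ blocks.

Suppose that a link $i$ with local demand $\rho_iL$ receives fewer than $\rho_iL$ blocks. Its local demand then stays positive, so each of the $NL$ blocks goes to $i$ or to a neighbor of $i$. But the links of $\bar M_i$ together receive fewer than $L\rho(\bar M_i)$ blocks, and $L\rho(\bar M_i)\le NL$ by (i). This is a contradiction. \qed

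\section{Proof of Proposition~\ref{prop:needed}}\label{app:needed}

The network of Theorem~\ref{thm:false}(a) passes the feasible-set test and satisfies (ii) and (iii). For $n\ge4$, the network of Theorem~\ref{thm:ldpfails} satisfies (i) and (ii). Two cases remain, and in both we take $N=1$.

\emph{Omitting (ii).} Let all links have $A=0$ and $T=12$. Start with a clique $\{v_0,v_1,v_2,v_3\}$, where $v_0$ has $(D,X)=(6,1)$ and the others have $(D,X)=(12,2)$. For $k=1,2,3$, add a link $w_k$ with $(D,X)=(12,6)$ and a clique $Q_k$ of four links with $(D,X)=(12,1)$. Join each link of $Q_k$ to $v_k$ and $w_k$. Give the links $v_k$ the smallest IDs and the links $w_k$ the largest.

The neighborhood load is $8/12$ at $v_0$, $10/12$ at each $w_k$, and $1$ at every other link, so (i) holds. The partitions of $v_0,\dots,v_3$ have length $6$, and all others have length $12$, so (iii) holds.

In each slot $t=0,\dots,5$, link $w_k$ has priority $(6-t)/(12-t)\ge1/(12-t)$. It therefore transmits, and $Q_k$ is silent. During these slots each of $v_0,\dots,v_3$ has initial local demand one and transmits exactly once. At time $6$, link $w_k$ has finished, while $v_k$ and the four links of $Q_k$ all have local demand one and a partition ending at $12$. The links of $Q_k$ win the ties and occupy slots $6,\dots,9$. This leaves two slots for the three conflicting links $v_1,v_2,v_3$, so one of them is not served.

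\emph{Bounding the load at a single link.} Take the path with links $1,2,3$ in this order, all with $T=4$. Let their triples $(A,D,X)$ be $(2,2,1)$, $(0,4,2)$, and $(0,2,2)$, respectively. Every link cuts time at the even integers, so (ii) and (iii) hold, and $\rho(\bar M_1)=1$. Link~3 beats link~2 in slot~0 by priority and in slot~1 by ID. Link~2 then has local demand two. It beats link~1 in slot~2 by priority and in slot~3 by ID. So link~1 receives no block in its first window. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By~\eqref{eq:test}, no link of $\bar M_i$ was removed. Both choices in~\eqref{eq:frames} satisfy
\begin{equation}\label{eq:props}
\frac{q_l}{P_l}\le\frac{\kappa\rho_l}{N}
\qquad\text{and}\qquad
q_l\left\lfloor\frac{ND_l}{P_l}\right\rfloor\ge X_l.
\end{equation}
For the first choice these are equalities. For the second they follow from $N/(2\rho_l)<P_l\le N/\rho_l$, since $X_l$ is an integer.

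Let $l$ be an earlier neighbor of $i$. Then $P_l$ divides $P_i$, because $P_l\le P_i$ and either the deadlines are harmonic or both numbers are powers of two. So the blocks of $l$ occupy at most $q_lP_i/P_l$ classes modulo $P_i$. By~\eqref{eq:props} and~\eqref{eq:test}, we have $\sum_{l\in\bar M_i}q_l/P_l\le1$. The number of free classes is therefore at least
\[
P_i\Bigl(1-\sum_{l\in M_i}\frac{q_l}{P_l}\Bigr)\ge q_i,
\]
and link $i$ reserves $q_i$ classes.

Any $D_i$ consecutive slots consist of $ND_i$ consecutively numbered blocks. These include at least $\lfloor ND_i/P_i\rfloor$ blocks from each class. By~\eqref{eq:props}, at least $X_i$ of them belong to $i$. \qed

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

It suffices to show that $\rho(C)\le N/(\kappa c)$ for every clique $C\subseteq\bar M_i$. Summing over the covering cliques then gives~\eqref{eq:test}, and Theorem~\ref{thm:main} applies.

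(a) Extend the clique $C\cup\{i\}$ to a maximal clique $K$. The test supplies a feasible set $F\supseteq K$ with $\rho(F)\le N/(\kappa c)$, and $\rho(C)\le\rho(F)$.

(b) The interval $[0,t)$ contains $t/T_l-O(1)$ disjoint complete windows of link $l$. In the given schedule, the links of $C$ receive disjoint subsets of the $N_0t$ blocks of this interval. Dividing by $t$ and letting $t\to\infty$ gives $\sum_{l\in C}X_l/T_l\le N_0$. Hence $\rho(C)\le\theta N_0\le N/(\kappa c)$. \qed

\end{document}
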